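\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\E}{{\rm E}}
\newcommand{\one}{{\bf 1}}
\begin{document}
\title{On the number of Lin-$k$-Opts needed for randomizing the tour of a
traveling salesman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A true Lin-$k$-Opt has $1,4,25,208,\dots$ variants for $k=2,3,4,5,\dots$.
We determine how much this variety helps in randomizing a tour of $N$ nodes
when $k$ is fixed, the cuts are drawn uniformly at random, and every move is
accepted. However the tour is reconnected, $(N/k)(\ln N-{\cal O}(1))$ moves
are necessary. Every single variant, and every fixed mixture of variants,
attains this bound, and we calculate the limiting total variation distance
after $(N/k)(\ln N+c)$ moves. For $k=2$, this closes the gap of a factor of 4
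between Durrett's bounds for shuffling by random reversals.
\end{abstract}
\maketitle

\section{Introduction: Random Moves for the Traveling Salesman Problem}
An instance of the traveling salesman problem (TSP) consists of $N$ nodes and
their distances $d(i,j)$. One looks for a closed tour $\sigma$ through all
nodes for which the length
\begin{equation}
{\cal H}(\sigma)=\sum_{\{i,j\}\in\sigma}d(i,j)
\end{equation}
is minimal. We take the distances to be symmetric and identify each tour with
its mirror image, which leaves $(N-1)!/2$ configurations.

Improvement heuristics such as Simulated Annealing \cite{Kirk} explore these
configurations with small random moves. At infinite temperature, every move is
accepted, and the tour performs a random walk which depends on the move alone.
Two time scales characterize this walk. The correlation length says how long
the value of a cost function is remembered, and it is a standard means of
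comparing moves \cite{Stadler}. The mixing time says when the whole tour has
become indistinguishable from a uniformly random one. It is measured with the
total variation distance, the largest difference between the probabilities
which two distributions give to the same event.

\section{The Smallest Moves}
\subsection{The Exchange and the Node Insertion Move}
As walks on permutations, these two moves are well-studied card shuffles.
Exchanging two random nodes mixes after $\frac12N\ln N$ steps \cite{DS}.
Teyssier found the limiting distance around this time \cite{Teyssier}, and Jain
and Sawhney showed that the permutation is then close to a uniform one with
some planted fixed points \cite{JS}. Cyclically exchanging a fixed number $k$
of nodes takes $(N/k)\ln N$ steps, up to parity \cite{BSZ}. These results rely
on the moves forming a conjugacy class of the symmetric group. Reinserting a
random node at a random place mixes after $\frac34N\ln N$ steps
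\cite{Subag,BN}. The upper bound uses an explicit diagonalization.

\subsection{The Lin-2-Opt}
The Lin-2-Opt \cite{Lin} reverses the part of the tour between two cuts.
Stadler and Schnabl found that the tour length has a correlation length of
about $N/2$ under this move \cite{Stadler}. The spectral gap of the walk is of
order $1/N$ \cite{CCM}, and Chung and Tobin determined it exactly \cite{CT}.

Less is known about the mixing time. Durrett, who studied the walk as a model
for inversions in chromosomes, proved that it lies between
$(\frac12-o(1))N\ln N$ and $(2+o(1))N\ln N$ \cite{Durrett}. Morris treated
reversals of bounded length up to logarithmic factors \cite{Morris}. To our
knowledge, the constant in Durrett's problem has remained open.

\section{Higher-order Moves \label{moves}}
Write the tour as a sequence beginning with node 1. Cutting $k\ge2$ edges
creates partial sequences $S_0,\dots,S_{k-1}$, where $S_0$ contains node 1. A
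{\it variant} keeps $S_0$ fixed and prescribes an order and directions for the
other partial sequences. It is {\it true} if it restores none of the cut edges
when all partial sequences have at least two nodes. Stattenberger,
Dankesreiter, Baumgartner, and Schneider \cite{SDBS} gave formulas for the
number $T(k)$ of true variants and for the size of the resulting neighborhood.
They also tested single variants against mixtures in a greedy search.

As these counts are exact, what remains to be asked is how much can be gained
from so many possibilities. We answer this for the random walk. Counting alone
only shows that about $N/k$ moves are needed before most tours can be reached.

A {\it rule} is a probability distribution on the $T(k)$ true variants which
does not depend on $N$. It may consist of a single variant. We call it
{\it reversing} if it reverses some partial sequence with positive probability.
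A move draws $k$ of the $N$ edges uniformly at random, cuts them, and applies a
variant drawn independently from the rule. Neighboring cuts are allowed, and a
sequence of one node is treated like any other. Let $\Delta_N(t)$ be the total
variation distance between the tour after $t$ moves from a fixed start and a
uniformly random tour.

\begin{theorem}\label{main}
Fix $k\ge2$ and a real number $c$. Let $a=e^{-c}$ and
$t=\lfloor(N/k)(\ln N+c)\rfloor$, and let $N\to\infty$.

(a) If each move draws its $k$ cuts uniformly at random and then reconnects the
tour in any way, even one depending on the cuts and on the history, then
$\liminf\Delta_N(t)\ge1-8/a$.

(b) For every fixed rule,
\begin{equation}\label{profile}
\lim\Delta_N(t)=
\begin{cases}
\frac12\,\E\left|e^{-a}(1+a/2)^{Y_1+Y_2}-1\right|
&\text{if the rule is reversing,}\\[1ex]
\frac12\,\E\left|\frac12e^{-a}\left[(1+a)^{Y_1}+(1+a)^{Y_2}\right]-1\right|
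&\text{otherwise,}
\end{cases}
\end{equation}
where $Y_1$ and $Y_2$ are independent Poisson variables with mean 1.
\end{theorem}

Both limits tend to 0 as $c\to\infty$. Thus every variant attains the lower
bound within ${\cal O}(N)$ moves. The proof also shows that the tour length is
asymptotically the slowest observable of the walk.

\begin{theorem}\label{corr}
Fix a rule with $k$ cuts, and start the walk from a uniformly random sequence.
For a nonconstant function $f$ of the tour, let $\rho_f(t)$ be the correlation
coefficient of its values at times $0$ and $t$. If $N$ is large enough, then
\begin{equation}\label{corrall}
|\rho_f(t)|\le\exp\left[-\frac{kt}{N}\left(1-2N^{-1/4}\right)\right]
\end{equation}
for all $f$ and $t$. For every symmetric instance with nonconstant ${\cal H}$,
\begin{equation}\label{corrH}
\rho_{\cal H}(t)=(1-k/N)^t+{\cal O}(N^{-1/2}),
\end{equation}
uniformly in $t$ and in the instance.
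\end{theorem}

Section \ref{blow} sets up the notation. In Sec.\ \ref{relax}, we bound the
relaxation rates from below, first for the tour length and then for general
functions. In Sec.\ \ref{mix}, we add up their contributions and obtain
Theorem \ref{main}. Throughout, $C$ denotes constants depending only on the
rule.

\section{Tours with blown-up nodes \label{blow}}
\subsection{Signed and directed tours}
In Ref.\ \cite{SDBS}, one-node sequences are handled by doubling the node. We
do this for all nodes. Each node $v$ gets two ends $v^-$ and $v^+$, and
$\bar w$ denotes the end opposite to $w$. A {\it signed tour} is a set of $N$
edges which matches the $2N$ ends in pairs and links the nodes into one cycle.
Read from $1^+$, it gives a sequence together with a direction for each of the
nodes $2,\dots,N$. It is {\it directed} if every edge joins a plus end to a
minus end.

For a reversing rule, let $\Omega_N$ be the set of signed tours and
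$\lambda=1/2$. Otherwise, let $\Omega_N$ be the set of directed tours and
$\lambda=1$. In both cases, $|\Omega_N|=\lambda^{1-N}(N-1)!$. The moves act on
$\Omega_N$, and forgetting the directions of the nodes gives the walk of
Sec.\ \ref{moves}. On $\Omega_N$, a true variant never restores a cut edge, even
if there are one-node sequences.

Let $W$ be the transition matrix. Inner products $\langle f,g\rangle$ and norms
$\|f\|$ refer to the uniform probability distribution on $\Omega_N$. We use
three elementary facts.

{\it Symmetry.} Let $\Gamma$ be the group generated by the permutations of the
nodes $2,\dots,N$ and, in the signed case, by the swaps of their two ends. It
acts transitively on $\Omega_N$ and commutes with $W$.

{\it Inversion.} A variant is a signed permutation of $S_1,\dots,S_{k-1}$.
Cutting the new edges and applying the inverse variant undoes the move. Hence
$W^T$ is the transition matrix of the rule with inverted variants, and $W$ is
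doubly stochastic.

{\it Contraction.} A set $F$ of $i<N$ edges of a tour links the nodes into
$N-i$ paths. Regard each path as one node, with the path through node 1 taking
over its role and its direction. Then the tours containing $F$ correspond to
$\Omega_{N-i}$, and the moves cutting no edge of $F$ correspond to the moves on
$\Omega_{N-i}$ with the same variant. In particular, a uniform $\sigma$
satisfies
\begin{equation}\label{contain}
\Pr(F\subseteq\sigma)=\lambda^i\,\frac{(N-i-1)!}{(N-1)!}.
\end{equation}

\subsection{Correlations between two edges}
From now on, ``edge'' means one of the $N(N-1)/\lambda$ pairs of ends which
occur in tours of $\Omega_N$. Let $\one_e(\sigma)$ indicate that $e\in\sigma$.
For $N\ge3$, put $p=\lambda/(N-1)$ and $p'=\lambda/(N-2)$.

A given edge is present with probability $p$. Two distinct edges are both
present with probability $pp'$, unless they share an end or are of the form
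$\{w,w'\}$ and $\{\bar w,\bar w'\}$. In these two cases, the probability is 0.
The matrix $G_{ee'}=\langle\one_e,\one_{e'}\rangle$ is therefore
\begin{equation}\label{gram}
G=pI+pp'\,(J-M^TM+I-X).
\end{equation}
Here $J$ is the all-ones matrix, $M$ is the incidence matrix of ends and edges,
and $X$ is the matrix of the involution $\{w,w'\}\mapsto\{\bar w,\bar w'\}$.

\begin{lemma}\label{local}
Let $N\ge3$, and let $e,e'$ be two distinct, uniformly chosen edges of a
uniform tour in $\Omega_N$. For every real function $\phi$ of an edge,
$$
\E[\phi(e)\phi(e')]\le(\E\phi(e))^2+\gamma_N\,{\rm Var}\,\phi(e),
\qquad\gamma_N=\frac{2}{(N-1)(N-2)}.
$$
\end{lemma}
\begin{pf}
Both $e$ and $e'$ are uniformly distributed, so we may assume
$\sum_e\phi(e)=0$. Write $|\phi|$ for the Euclidean norm. By
Eq.\ (\ref{gram}), the left side equals
$$
\frac{\phi^T(G-pI)\phi}{N(N-1)}\le\frac{2pp'|\phi|^2}{N(N-1)}.
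$$
Now use ${\rm Var}\,\phi(e)=p|\phi|^2/N$ and $p'\le1/(N-2)$.
\end{pf}

\section{Rates of relaxation under a Lin-$k$-Opt \label{relax}}
\subsection{Special case}
We begin with functions which are sums over the edges of the tour. Let
$r_e(\sigma)$ be the probability that $e$ is one of the $k$ edges added by a
move from $\sigma$. Then
\begin{equation}\label{edge}
W\one_e=(1-k/N)\one_e+r_e,\qquad\sum_er_e=k,\qquad0\le r_e\le CN^{-2}.
\end{equation}
The last bound holds because both tour edges meeting $e$ have to be cut. We
call a vector $b=(b_e)$ {\it balanced} if $Mb=0$, i.e., if its entries sum to
zero at every end.

\begin{lemma}\label{balanced}
Every balanced $b$ satisfies $\|\sum_eb_er_e\|\le CN^{-2}|b|$.
\end{lemma}
\begin{pf}
View $b$ as a symmetric matrix $b(w,w')$ which vanishes if $\{w,w'\}$ is not an
edge, and put $r_{\{w,w'\}}=0$ for such pairs. The squared norm is
$$
\frac14\sum_{w_1,\dots,w_4}b(w_1,w_2)\,b(w_3,w_4)\,
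\langle r_{\{w_1,w_2\}},r_{\{w_3,w_4\}}\rangle .
$$
The inner product is ${\cal O}(N^{-4})$ and depends only on the $\Gamma$-orbit
of $(w_1,\dots,w_4)$. This orbit is determined by which of the following
statements hold:
\begin{itemize}
\item[(i)] $w_i=w_j$, and $w_i=\bar w_j$, for $i\ne j$;
\item[(ii)] $w_i=1^+$, and $w_i=1^-$;
\item[(iii)] $w_i$ is a plus end (in the directed case only).
\end{itemize}
Thus the inner product is a multilinear polynomial in the indicators of a
bounded number of statements, with coefficients ${\cal O}(N^{-4})$. It suffices
to fix a set of statements and to bound the sum of $b(w_1,w_2)b(w_3,w_4)$ over
the quadruples which satisfy all of them.

If some index occurs in no statement of type (i) or (ii), then summing over its
end gives zero, since $b$ is balanced. A statement of type (iii) does not alter
this, because in the directed case each row of $b$ is supported on ends of one
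sign. If the statements force $w_1,w_2$ or $w_3,w_4$ onto the same node, all
terms vanish. In the remaining case, every end is either fixed or determined by
an end of the other pair. Then $(w_1,w_2)$ and $(w_3,w_4)$ determine each other,
and the sum is at most $2|b|^2$ in absolute value by the Cauchy--Schwarz
inequality.
\end{pf}

We can now prove Eq.\ (\ref{corrH}). Split the vector of edge lengths into a
balanced vector $b$ and a vector in the range of $M^T$. The latter contributes
a constant to ${\cal H}$, so $f={\cal H}-\E{\cal H}=\sum_eb_e\one_e$.
Equation (\ref{gram}) gives $\|f\|^2\ge p|b|^2$, and hence
$\|Wf-(1-k/N)f\|\le CN^{-3/2}\|f\|$. As $W$ is a contraction,
$$
\|W^tf-(1-k/N)^tf\|\le CN^{-3/2}\|f\|\sum_{j<t}(1-k/N)^j\le CN^{-1/2}\|f\|,
$$
which implies Eq.\ (\ref{corrH}).

\subsection{General case}
\subsubsection{The slowest rate}
Consider first a rule with $K$ cuts which is {\it self-inverse}, i.e., which
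gives each variant the same probability as its inverse. Its transition matrix
$Q$ is symmetric. Put ${\cal D}(f)=\langle f,(I-Q)f\rangle$, which is half the
mean squared change of $f$ in one move. Let $g_N$ be the minimum of
${\cal D}(f)/{\rm Var}f$ on $\Omega_N$.

\begin{lemma}\label{connected}
If $N\ge4K+2$, then $g_N>0$.
\end{lemma}
\begin{pf}
We show that the moves connect $\Omega_N$. Fix a variant of positive
probability, a node $v\ne1$, and a tour $\tau$ on the other nodes. Let
$\tau(x,\epsilon)$ arise by inserting $v$ with direction $\epsilon$ into the
$x$th edge of $\tau$, where $1\le x\le N-1$.

For any $x_1<\dots<x_K$, there is a tour $\tau_0$ from which the variant
produces $\tau$ with new edges at these positions. Insert $v$ into one of the
cut edges of $\tau_0$, and apply the variant with this cut placed either before
or after $v$. The two results are $\tau(x_i,\epsilon)$ and
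$\tau(x_j,\epsilon')$, where $i\ne j$ because the variant is true. These two
tours are therefore connected. The indices $i,j$, and whether
$\epsilon'=\epsilon$, depend only on the variant and on which of the $K$ cuts
was used. Every index occurs for some cut.

Take $i=1$ and $x_j=N-1-K$. Varying $x_1$ shows that all $\tau(x,\epsilon)$ with
$x\le N-1-2K$ and the same $\epsilon$ are connected. Taking $i=K$ and $x_j=K+1$
shows the same for $x\ge2K+1$. The two ranges overlap, so $v$ can be moved
anywhere without changing its direction. This settles the directed case.

In the signed case, use a variant which reverses a sequence. Since $S_0$ is not
reversed, some cut separates a reversed from an unreversed sequence. For this
cut, $\epsilon'\ne\epsilon$, so $v$ can also be turned around.
\end{pf}

List the edges of a uniform tour $\sigma$ in uniformly random order as
$e_1,\dots,e_N$, and let $F_i=\{e_1,\dots,e_i\}$. For a function $f$, let
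$f_i(F)$ be its mean over the tours containing the set $F$ of $i$ edges, and put
$V_i=\E f_i(F_i)^2$. Note that $V_{N-1}=V_N=\|f\|^2$.

The $K$ cuts of a move may be drawn from the $m$ edges outside $F_{N-m}$.
Contracting $F_{N-m}$ and applying the definition of $g_m$ gives
\begin{equation}\label{block}
{\cal D}(f)\ge g_m\,(V_N-V_{N-m})\qquad(K\le m\le N).
\end{equation}
An induction over the system size of this kind was used by Carlen, Carvalho,
and Loss for the Kac walk \cite{CCL}. Lemma \ref{balanced} lets us avoid losing
a constant factor in it.

\begin{lemma}\label{gap}
For all sufficiently large $N$, $g_N\ge(K/N)(1-N^{-1/4})$.
\end{lemma}
\begin{pf}
Suppose the inequality fails for some $N$. Choose $f$ with mean 0, norm 1, and
$Qf=(1-g_N)f$. The vector $b_e=\langle f,\one_e\rangle$ is balanced, since every
tour has exactly one edge at each end. Equation (\ref{edge}), applied to $Q$,
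gives $(K/N-g_N)b_e=\langle f,r_e\rangle$. Multiplying by $b_e$, summing, and
using Lemma \ref{balanced}, we get
$$
KN^{-5/4}|b|^2\le CN^{-2}|b|.
$$
Hence $V_1=|b|^2/(Np)\le CN^{-3/2}$, and Eq.\ (\ref{block}) with $m=N-1$ yields
$g_N\ge g_{N-1}(1-CN^{-3/2})$.

Thus $\kappa_N=Ng_N/K$ satisfies, for all large $N$,
$$
\kappa_N\ge\min\left\{1-N^{-1/4},\ \left(1+\frac1{2N}\right)\kappa_{N-1}\right\}.
$$
By Lemma \ref{connected}, $\kappa_N>0$. The product of the factors $1+1/(2N)$
diverges, so $\kappa_N\ge1-N^{-1/4}$ holds for arbitrarily large $N$. It then
persists, because $(1+\frac1{2N})(1-(N-1)^{-1/4})\ge1-N^{-1/4}$ for large $N$.
\end{pf}

\subsubsection{The faster rates}
For $0\le n<N$, let $U_n$ be the space spanned by the indicators of the events
$F\subseteq\sigma$ with $|F|=n$. These spaces increase with $n$, the space $U_0$
consists of the constants, and
\begin{equation}\label{dim}
\dim U_n\le\frac{(N^2/\lambda)^n}{n!}.
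\end{equation}
We show that functions orthogonal to $U_{n-1}$ relax at least about $n$ times
as fast as the tour length. The recursion in the proof is a form of the
local-to-global method for simplicial complexes \cite{KO,AL}.

\begin{lemma}\label{order}
For every self-inverse rule with $K$ cuts, there is a $\delta>0$ such that
$$
{\cal D}(f)\ge\frac{Kn}{N}\left[1-C(n/N)^{1/8}\right]\|f\|^2
$$
whenever $1\le n\le\delta N$ and $f\perp U_{n-1}$.
\end{lemma}
\begin{pf}
For $1\le i\le N-2$, let $u$ be the average of $f_i$ over the $i+1$ subsets of
$F_{i+1}$ of size $i$. Then $V_i=\E[f_{i+1}(F_{i+1})\,u]$, and so
$V_i^2\le V_{i+1}\E u^2$. Contracting $F_{i-1}$ and using Lemma \ref{local}, we
find
\begin{align*}
\E u^2&=\frac{V_i}{i+1}+\frac{i}{i+1}\,
\E\left[f_i(F_{i-1}\cup\{e_i\})\,f_i(F_{i-1}\cup\{e_{i+1}\})\right]\\
&\le V_i-\frac{i}{i+1}(1-\gamma_{N-i+1})(V_i-V_{i-1}).
\end{align*}
Therefore $V_{i-1}\le(1-\theta_i/i)V_i$ implies
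$V_i\le(1-\theta_{i+1}/(i+1))V_{i+1}$ with
$\theta_{i+1}=(1-\gamma_{N-i+1})\theta_i$.

Since $V_{n-1}=0$, we can start with $\theta_n=n$. The factors
$1-\gamma_j=j(j-3)/[(j-1)(j-2)]$ telescope and give
$$
\theta_i\ge n\prod_{j\ge N-i+2}(1-\gamma_j)=n\left(1-\frac{2}{N-i+1}\right)
\qquad(n\le i\le N-1).
$$
For $m\le N-n+1$, we multiply the inequalities for $N-m<i<N$ and obtain
$$
V_{N-m}\le e^{-y}\|f\|^2,\qquad y=\frac nN(m-1-2\ln m).
$$
Choose $m=\lceil\sqrt{N/n}\,\rceil$. If $\delta$ is small, then
Lemma \ref{gap} applies to $g_m$, and $0\le y\le2\sqrt{n/N}$.
Equation (\ref{block}) now gives
${\cal D}(f)\ge(K/m)(1-m^{-1/4})\,y(1-y)\|f\|^2$, which implies the claim.
\end{pf}

\subsubsection{Arbitrary rules}
We return to an arbitrary rule with $k$ cuts. The matrix $W^TW$ describes an
inverted move followed by an ordinary one. With probability
$q=\binom{N-k}{k}/\binom Nk\ge1-k^2/N$, the second move cuts none of the edges
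added by the first. Let $Q$ be the transition matrix conditioned on this event:
$$
qQ(\sigma,\sigma')=\sum_{\tau:\ (\tau\setminus\sigma)\cap(\tau\setminus\sigma')
=\emptyset}W(\tau,\sigma)\,W(\tau,\sigma').
$$
This matrix is symmetric. It draws $2k$ cuts uniformly, splits them at random
into two halves, and applies one variant to each half in turn. No cut edge is
restored, so $Q$ belongs to a self-inverse rule with $K=2k$ cuts which does not
depend on $N$.

This rule is reversing exactly if the original one is. Indeed, a variant
reverses a sequence exactly if, applied to a directed tour, it creates an edge
between ends of equal sign, and such an edge from the first move survives the
second.

The matrix $W^TW-qQ$ is symmetric and nonnegative with row sums $1-q$. Hence
\begin{equation}\label{sym}
\|Wf\|^2\le\|f\|^2-q{\cal D}(f).
\end{equation}
Together with Lemma \ref{gap}, this gives
$\|Wf\|\le\exp[-(k/N)(1-2N^{-1/4})]\,\|f\|$ for large $N$ and all $f$ of mean 0.
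This proves Eq.\ (\ref{corrall}) and completes Theorem \ref{corr}.

Let $1=s_0\ge s_1\ge\dots$ be the singular values of $W$. By Eq.\ (\ref{sym}),
Lemma \ref{order}, and the min-max principle, there are $C_0$ and $\delta>0$
such that
\begin{equation}\label{sing}
s_i^2\le\exp\left(-\frac{2kn}{N}\left[1-C_0(n/N)^{1/8}\right]\right)
\qquad\text{for }1\le n\le\delta N\text{ and }i\ge\dim U_{n-1}.
\end{equation}
We decrease $\delta$ so that $C_0\delta^{1/8}\le1/16$.

\section{Number of moves for randomizing the tour \label{mix}}
In this section, $t$ and $a$ are as in Theorem \ref{main}.

\subsection{Lower bound}
As in Ref.\ \cite{Durrett}, we look at the initial edges which survive. Let $A$
be the number of those not cut in the first $t$ moves. However the tour is
reconnected, we have for fixed $n$
\begin{equation}\label{survive}
\E\binom An=\binom Nn\left[\binom{N-n}{k}\Big/\binom Nk\right]^t
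\longrightarrow\frac{a^n}{n!}.
\end{equation}
The mean and the variance of $A$ thus tend to $a$, so that
$\Pr(A<a/2)\le4/a+o(1)$. A uniformly random ordinary tour shares $2N/(N-1)$
edges with the initial one on average. It therefore shares at least $a/2$ edges
with probability at most $4/a+o(1)$. This proves Theorem \ref{main}(a).

\subsection{Upper bound}
\subsubsection{Probability of a single tour}
Equation (\ref{sing}) is too weak for the bulk of the singular values. We
control these with a rough estimate, which uses the alternating cycles familiar
from genome rearrangements \cite{BP}.

\begin{lemma}\label{return}
Perform at least $(N/k)\ln N$ moves, each with a prescribed one of the matrices
$W$ and $W^T$. Then every $\tau\in\Omega_N$ has probability at most
$N^{-N+o(N)}$, uniformly in $\tau$ and in the start.
\end{lemma}
\begin{pf}
The matchings $\sigma$ and $\tau$ together form alternating cycles on the ends.
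The length of a cycle or of a path is the number of its $\tau$-edges, and a
common edge is a cycle of length 1. Put $\omega(\ell)=\max\{1,z/\ell\}$, and let
$\Phi_z(\sigma)$ be the product of $\omega(\ell)$ over the lengths $\ell$ of all
cycles.

Let $\ln N\le z\le N/\ln^2N$, and let $B$ be the number of cycles of length at
most $\sqrt z$. A move $\sigma\to\sigma'$ cuts the affected cycles into $k$
paths and joins these into new cycles. The weight of a new cycle is at most the
smallest weight of its paths. Call the cuts {\it close} if some cycle receives
at least two cuts and yields a path shorter than $z$.

Suppose the cuts are not close. Then the product of the weights of the paths
equals that of the affected cycles, so $\Phi_z(\sigma')\le\Phi_z(\sigma)$. If a
cycle of length at most $\sqrt z$ is hit, it receives exactly one cut. Since the
cut edge is not restored, its path is joined to another one, and
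$\Phi_z(\sigma')\le z^{-1/2}\Phi_z(\sigma)$. The probability that no such cycle
is hit is at most $e^{-kB/N}$.

Now suppose the cuts are close. Single out a longest path in each affected
cycle. Its weight is at most $k$ times that of the cycle. Thus
$\Phi_z(\sigma')/\Phi_z(\sigma)$ is at most $k^k$ times the product of the
weights of the other paths, one of which is shorter than $z$.

To sum over the close cuts, fix an orientation of each cycle. The cuts in a
cycle are specified by the cut following the longest path and by the lengths of
the other paths. There are at most $2^k$ ways to group the cuts, and $k$
parameters in total. A position has $N$ choices, a length contributes
$\sum_{\ell\le N}\omega(\ell)\le2N$, and a length below $z$ contributes
$\sum_{\ell<z}\omega(\ell)\le z(1+\ln z)$. Dividing by $\binom Nk$, we see that
close cuts add at most $Cz\ln z/N$ to the expected ratio. Altogether,
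$$
\E\,\Phi_z(\sigma')\le\left(e^{-kB/N}+z^{-1/2}+Cz\ln z/N\right)\Phi_z(\sigma).
$$

Put $z'=ze^{-k/N}$. There are at most $B+N/\sqrt z$ cycles, so
$\Phi_{z'}(\sigma)\ge e^{-kB/N-k/\sqrt z}\,\Phi_z(\sigma)$. Since
$e^{-kB/N}\ge e^{-k}$, it follows that
$$
\E\,\Phi_z(\sigma')\le\left(1+C/\sqrt{\ln N}\right)\Phi_{z'}(\sigma).
$$
Apply this to the last move with $z=N/\ln^2N$, then to the preceding move with
$z'$, and so on, until the parameter drops below $\ln N$. This takes at most
$(N/k)\ln N$ moves, and the remaining function is at most $(\ln N)^N$. As
$\Phi_z(\tau)=z^N$, the probability of ending in $\tau$ is at most
$e^{CN\sqrt{\ln N}}(\ln^3N/N)^N$.
\end{pf}

\subsubsection{Sum over all singular values}
Let $\sigma_0,\sigma_1,\dots$ be the walk on $\Omega_N$ from a fixed start, and
let $h_t(\sigma)=|\Omega_N|\Pr(\sigma_t=\sigma)$ be its density.

\begin{lemma}\label{l2}
$\limsup\|h_t\|^2\le e^{a^2/\lambda}$.
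\end{lemma}
\begin{pf}
By the symmetry under $\Gamma$, $\|h_t\|^2$ is the sum of the squares of all
entries of $W^t$. H\"older's inequality for Schatten norms \cite{Bhatia} bounds
this sum by $\sum_is_i^{2t}$. The term $i=0$ equals 1.

For $1\le n\le\delta N$, Eqs.\ (\ref{dim}) and (\ref{sing}) show that the
indices with $\dim U_{n-1}\le i<\dim U_n$ contribute at most
$$
\frac1{n!}\left[(1+o(1))\,\frac{a^2}{\lambda}\,N^{4C_0(n/N)^{1/8}}\right]^n .
$$
For $n\le\sqrt N$, the power of $N$ tends to 1 uniformly. These terms sum to at
most $e^{a^2/\lambda}-1+o(1)$. For $n>\sqrt N$, the power of $N$ is at most
$N^{1/4}$ while $n!\ge(\sqrt N/e)^n$, so these terms sum to $o(1)$.

All remaining indices have $s_i^2\le e^{-k\delta}$ for large $N$, by
Eq.\ (\ref{sing}) with $n=\lfloor\delta N\rfloor$. Let
$t_0=\lceil N\ln N/(2k)\rceil$. The trace of $(W^TW)^{t_0}$ is a sum of
$|\Omega_N|\le(2N)^N$ return probabilities, so Lemma \ref{return} gives
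$\sum_is_i^{2t_0}\le N^{o(N)}$. Since $t-t_0\ge N\ln N/(3k)$, the remaining
indices contribute at most $N^{-\delta N/3+o(N)}$.
\end{pf}

\subsection{Limiting distribution}
\subsubsection{Tours with blown-up nodes}
Let $Z(\sigma)=|\sigma\cap\sigma_0|$. The constant in Lemma \ref{l2} is sharp,
and this allows us to identify the density.

\begin{lemma}\label{density}
With $h^*=e^{-a}(1+a/\lambda)^Z$, we have $\|h_t-h^*\|\to0$.
\end{lemma}
\begin{pf}
Put $Z_n=\binom Zn$. By Eq.\ (\ref{contain}), its mean over $\Omega_N$ is
$(\lambda^n/n!)\,N/(N-n)$ for $n<N$, and it is at most $2(n+1)\lambda^n/n!$ for
all $n$. Hence the mean of $(1+x)^Z$ tends to $e^{\lambda x}$ for every
$x\ge0$. In particular, $\|h^*\|^2\to e^{a^2/\lambda}$.

Let $\mu_n(s)=\E Z_n(\sigma_s)$ and $c(s)=ks/N-\ln N$. We claim that, for fixed
$n$ and uniformly for $c(s)$ in any bounded interval,
\begin{equation}\label{moments}
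\mu_n(s)\ge\frac{(\lambda+e^{-c(s)})^n}{n!}-o(1).
\end{equation}
Given this, Fatou's lemma yields
$$
\liminf\langle h_t,h^*\rangle\ge e^{-a}\sum_{n\ge0}
\left(\frac a\lambda\right)^n\frac{(\lambda+a)^n}{n!}=e^{a^2/\lambda}.
$$
Expanding $\|h_t-h^*\|^2$ and using Lemma \ref{l2} then finishes the proof.

Equation (\ref{moments}) is trivial for $n=0$, and we proceed by induction. Let
$r=\sum_{e\in\sigma_0}r_e$. A set of $n$ common edges survives a move with
probability at least $1-nk/N$. Further such sets arise when $n-1$ common edges
survive and an edge $e\in\sigma_0$ is added. The two edges cut in order to add
$e$ are not in $\sigma_0$. Adding $e$ and cutting a given common edge therefore
requires three prescribed cuts, which has probability ${\cal O}(N^{-3})$. Thus
\begin{equation}\label{drift}
WZ_n\ge(1-nk/N)Z_n+\left(r-CnN^{-2}\right)Z_{n-1}.
\end{equation}

The vector $b_e=\one_e(\sigma_0)-p$ is balanced and has $|b|^2\le N$.
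Lemma \ref{balanced} and Eq.\ (\ref{edge}) give $\|r-kp\|\le CN^{-3/2}$. So
$Nr-k\lambda$ is bounded and tends to 0 in norm. As the fourth moment of
$Z_{n-1}\le2^Z$ is bounded, $\|(Nr-k\lambda)Z_{n-1}\|\to0$ as well.

Fix $c_1$ below the interval in question, and let
$t_1=\lfloor(N/k)(\ln N+c_1)\rfloor$. For $s\ge t_1$, Lemma \ref{l2} gives
$\|h_s\|\le\|h_{t_1}\|={\cal O}(1)$. Taking the inner product of
Eq.\ (\ref{drift}) with $h_s$, we get, uniformly in $s\ge t_1$,
$$
\mu_n(s+1)\ge(1-nk/N)\,\mu_n(s)+(k/N)\left[\lambda\mu_{n-1}(s)-o(1)\right].
$$
Moreover, $\mu_n(t_1)\ge e^{-nc_1}/n!-o(1)$ by Eq.\ (\ref{survive}). We iterate
and insert the induction hypothesis. With $x=c(s)$, this gives
\begin{align*}
\mu_n(s)+o(1)&\ge\frac{e^{-nx}}{n!}+\lambda\int_{c_1}^{x}e^{-n(x-u)}\,
\frac{(\lambda+e^{-u})^{n-1}}{(n-1)!}\,du\\
&=\frac{e^{-nx}}{n!}\left[1+(1+\lambda e^{x})^n-(1+\lambda e^{c_1})^n\right].
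\end{align*}
Letting $c_1\to-\infty$ proves Eq.\ (\ref{moments}).
\end{pf}

\subsubsection{Ordinary tours}
Forgetting directions replaces a density by its conditional mean, which does
not increase norms. By Lemma \ref{density}, it suffices to calculate the
conditional mean of $h^*$.

For a uniformly random sequence, let $Y_1$ and $Y_2$ count the initial edges
which are traversed forward and backward. Apply Eq.\ (\ref{contain}) with
$\lambda=1$. Among the ordered choices of $i$ forward and $j$ backward edges,
$(1+o(1))N^{i+j}$ have no node in common, and each of these is present with
probability $(1+o(1))N^{-i-j}$. The other choices contribute ${\cal O}(1/N)$.
All joint factorial moments thus tend to 1, and $Y_1,Y_2$ converge to
independent Poisson variables with mean 1. The same count shows that, with
probability $1-{\cal O}(1/N)$, the common edges share no node and avoid node 1.

Let the rule be reversing. Given the sequence, the directions of the nodes
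$2,\dots,N$ are independent and uniform. On the event just described, each
common edge therefore counts toward $Z$ independently with probability $1/4$.
The conditional mean of $h^*=e^{-a}(1+2a)^Z$ is then
$e^{-a}(1+a/2)^{Y_1+Y_2}$. It has the same value for the mirror sequence.

If the rule is not reversing, then $Z=Y_1$. Mirroring exchanges $Y_1$ and
$Y_2$, so the conditional mean of $h^*$ is
$\frac12e^{-a}[(1+a)^{Y_1}+(1+a)^{Y_2}]$.

A density $h$ has total variation distance $\frac12\E|h-1|$ from the uniform
distribution. Our densities have bounded norms and are thus uniformly
integrable. We may therefore pass to the limit, which gives
Eq.\ (\ref{profile}) and completes the proof of Theorem \ref{main}.

\section{Speed of Randomization with Various Moves}
\begin{table}[h]
\caption{Results for the Lin-$k$-Opts tested in Ref.\ \cite{SDBS}, with uniform
cuts and all moves accepted. A bar denotes a reversed sequence. The last two
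columns give the leading order for large $N$. \label{tab}}
\begin{tabular}{|l|c|c|c|c|}
\hline
move & order after $S_0$ & reversing & correlation length & mixing time\\
\hline
L2O & $\bar S_1$ & yes & $N/2$ & $(N/2)\ln N$\\
\hline
L3O1 & $S_2S_1$ & no & $N/3$ & $(N/3)\ln N$\\
L3O2 & $\bar S_1\bar S_2$ & yes & $N/3$ & $(N/3)\ln N$\\
L3O3 & $S_2\bar S_1$ & yes & $N/3$ & $(N/3)\ln N$\\
L3O4 & $\bar S_2S_1$ & yes & $N/3$ & $(N/3)\ln N$\\
L3Oall & mixture & yes & $N/3$ & $(N/3)\ln N$\\
\hline
L4O1 & $S_3S_2S_1$ & no & $N/4$ & $(N/4)\ln N$\\
L4O2 & $S_3\bar S_2S_1$ & yes & $N/4$ & $(N/4)\ln N$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} applies the theorems to specific moves. The number of variants
plays no role even in the term of order $N$. For example, L4O2 alone has the
same limit (\ref{profile}) as the mixture of all 25 true Lin-4-Opts. The
variants of the Lin-3-Opt gave tours of clearly different quality in the greedy
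runs of Ref.\ \cite{SDBS}. Our results concern the walk without rejections, and
they show that the leading order of its two time scales cannot account for
those differences.

The case $k=2$ is Durrett's chain, up to conventions about idle steps and
continuous time which change the number of moves by $o(N)$. The calculation
above shows that the first limit in Eq.\ (\ref{profile}) also holds when mirror
sequences are not identified. Hence the constant $\frac12$ in his lower bound is
the correct one. By Lemma \ref{density}, the same is true for signed
permutations.

\section{Summary}
We have studied the random walk generated by Lin-$k$-Opts with fixed $k$ and
uniformly drawn cuts. No way of reconnecting randomizes the tour in fewer than
$(N/k)(\ln N-{\cal O}(1))$ moves, because too many initial edges survive until
then. Each of the $T(k)$ true variants reaches this bound on its own, as does
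every fixed mixture. The limiting distance is given by Eq.\ (\ref{profile}) and
depends on the rule only through whether it reverses a partial sequence.
Furthermore, no function of the tour has an asymptotically longer correlation
length than the value $N/k$ of the tour length. The proofs do not cover $k$
growing with $N$, nonuniform cuts, or finite temperatures.

\end{document}
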